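\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\bf Equilibrium reinsurance and investment with delay under bounded random risk aversion: a sharp moment condition for exponential utility in complete diffusion markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
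\maketitle

\begin{abstract}
\noindent
This paper studies an insurer whose wealth follows a linear stochastic delay equation and who averages the certainty equivalents of exponential utilities over a random risk aversion $\gamma$ with compact support in $(0,\infty)$. Kang, Gou and Huang obtained an equilibrium in the constant elasticity of variance (CEV) model for finitely many risk aversions, under two identities for the delay parameters, a sign condition and a smallness condition. Here the delay identities are dropped, and the market is any complete market driven by a nondegenerate diffusion factor with locally Lipschitz coefficients. We prove that an equilibrium exists if the density of the martingale measure has a finite moment of some order $p>1$ with $p\geq\gamma_{\max}/\E[\gamma]$. The exponent is sharp in every such market: if a moment of order below $p$ is infinite, then some two-point distribution with $\gamma_{\max}/\E[\gamma]=p$ admits no equilibrium. The equilibrium is unique for bounded market prices of risk with a uniformly regular factor, and in the CEV model below an explicit horizon. That horizon is infinite when $\gamma_{\max}/\E[\gamma]\leq\mu^2/(\mu^2-r^2)$, where $\mu$ is the expected return and $r$ the interest rate. Uniqueness and nonexistence refer to open-loop equilibria with positive retention and with gains that are martingales under the pricing measure.
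\\ \ \\
\noindent{\bf Keywords}: Reinsurance and investment; delay; random risk aversion; equilibrium strategy; moment explosion; quadratic backward system.
\\ \ \\
\noindent{\bf AMS Subject Classification:} 91G05, 91G10, 93E20, 60H30.
\end{abstract}

\section{Introduction}
An insurer controls its risk by deciding how much of each claim to keep and how to invest its reserves. The classical treatment of such decisions, for example by Browne \cite{Browne}, takes the risk aversion as known and lets wealth evolve without memory. Both assumptions have since been relaxed.

Chang, Pang and Yang \cite{Chang} studied portfolio choice with bounded memory, and Shen and Zeng \cite{Shen} brought performance-related capital flows into reinsurance. The state of a delayed system is a path. These papers, like Elsanosi, {\O}ksendal and Sulem \cite{Elsanosi}, recover a finite-dimensional state by imposing algebraic relations on the parameters.

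Desmettre and Steffensen \cite{DS} treated risk aversion as a random variable and averaged the corresponding certainty equivalents. This criterion is time-inconsistent, so one looks for an equilibrium among successive selves \cite{Bjork,HJZ}. For power utilities and deterministic market coefficients, Liang, Wang and Xia \cite{LWX} proved existence and uniqueness results, and Cheng, Liang, Wang and Xia \cite{CLWX} described all deterministic equilibria. Less is known when investment opportunities are random. Kang, Gou and Huang \cite{KGH0} considered Heston's model. For the same model, He, Jiang and Xia solved an infinite-dimensional Riccati equation for bounded risk aversion; we know their work only through the description in \cite[footnote 1]{CLWX}. De Gennaro Aquino et al.\ \cite{Aquino} let preferences follow a diffusion, and gave a verification theorem and numerical solutions.

The closest work is that of Kang, Gou and Huang \cite{KGH}, who combined delay with random risk aversion. Their Theorem 4.1 gives an equilibrium for exponential utility in the CEV model under four hypotheses. The risk aversion takes finitely many values, the delay parameters satisfy two identities, the solution of a Riccati system is nonpositive, and a smallness inequality holds. The last of these forces $\mu-r\leq\mu/\sqrt{48}$; see Remark \ref{rem:compare}. The existence results just mentioned rest on a reduction to equations in the time variable alone. To our knowledge, no existence criterion is available for general local volatility or factor models.

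This paper gives such a criterion for exponential utility in complete markets. The equilibrium condition becomes a system of quadratic backward stochastic differential equations, one for each risk aversion. Quadratic systems can have no solution \cite{Frei} or several \cite{Wang}. Known positive results require small data \cite{Hernandez,Tevzadze}, or finitely many equations with special structure \cite{FHT,XZ}. Our system may have a continuum of equations, and its coefficients may be unbounded. What makes it tractable is that each component is bounded below by a moment of the state price density, while the components have mean zero. This resembles the a priori boundedness condition of Xing and \v{Z}itkovi\'c \cite{XZ}. To turn it into regularity, we follow Caffarelli's idea \cite{Caffarelli} of applying the weak Harnack inequality to scalar functions of a solution. Our uniqueness proof is a weak--strong argument in the spirit of Dafermos \cite{Dafermos}. The delay is removed by the classical variation of constants formula \cite{Hale}.

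There are four contributions. In each of them the delay parameters are unrelated to one another, the law of $\gamma$ has compact support in $(0,\infty)$, the market satisfies assumption (H) below, and equilibria are those of Definitions \ref{def:adm} and \ref{def:eq}. Write $g_+=\gamma_{\max}/\E[\gamma]$. (i) An equilibrium exists if the density of the martingale measure has a finite moment of order $p>1$ with $p\geq g_+$ (Theorem \ref{thm:exist}). (ii) In every market this exponent is the best possible among conditions that involve the law of $\gamma$ only through $g_+$ (Theorem \ref{thm:sharp}). (iii) For a bounded market price of risk and a uniformly regular factor, there is exactly one equilibrium on every horizon (Theorem \ref{thm:bounded}). (iv) In the CEV model, the four hypotheses of \cite[Theorem 4.1]{KGH} are replaced by one weaker explicit inequality, and the equilibrium is shown to be unique (Theorem \ref{thm:cev}). Power utility, unbounded risk aversion and incomplete markets such as Heston's are not treated.

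Section 2 describes the model. Section 3 formulates the problem and gives a verification theorem and a uniqueness criterion. Sections 4 and 5 treat general diffusion models and the CEV model. Section 6 evaluates the conditions numerically, and Section 7 concludes. The proofs are in the appendices.

\section{Model setup}
Fix $T>0$. Let $W=(W_0,W_1,\dots,W_d)$ be a Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. We write $\E_t$ for conditional expectation given $\mathcal F_t$ and $\mathcal E$ for the stochastic exponential. The letters $N$ and $c$ denote positive constants that may change from line to line.

\subsection{Surplus process}
We use the diffusion approximation adopted in \cite{KGH}. With retention level $q(t)$, the surplus satisfies
\[
\dd R(t)=a[\eta+\eta_2q(t)]\dd t+bq(t)\dd W_0(t),
\]
where $a,b,\eta_2>0$ and $\eta\in\R$. Values $q(t)>1$ represent new business.

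\subsection{Financial market}
A bank account pays the constant rate $r$. There are $d$ stocks, whose coefficients depend on a factor $Y$ with values in a connected open set $\cO\subset\R^\ell$:
\[
\frac{\dd S_i}{S_i}=\mu_i(Y)\dd t+\sum_{j=1}^d\sigma_{ij}(Y)\dd W_j,\qquad
\dd Y=m(Y)\dd t+\Sigma(Y)\dd W,\quad Y(0)=y_0 .
\]
The claims do not drive the factor, so $\Sigma=(0,\widetilde\Sigma)$ with $\widetilde\Sigma$ of size $\ell\times d$. The market price of risk, including the insurance risk, and the associated density are
\[
\theta=\Big(\frac{a\eta_2}{b},\ \sigma^{-1}(\mu-r\mathbf 1)\Big),\qquad Z=e^{-D},\qquad
D(t)=\int_0^t\theta(Y)\cdot\dd W+\frac12\int_0^t|\theta(Y)|^2\dd s .
\]
The following assumption is in force throughout.
\begin{itemize}
\item[(H)] The functions $\mu,\sigma$ are continuous and $\sigma$ is invertible. The functions $m,\Sigma$ are locally Lipschitz and $\Sigma\Sigma^\top$ is positive definite. For every starting point in $\cO$, the factor stays in $\cO$ and $Z$ is a martingale on $[0,T]$.
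\end{itemize}
Put $\dd\Q=Z(T)\dd\mathbb P$ and $W^\Q=W+\int\theta\,\dd t$. The space-time generator of the factor is $\cL=\partial_t+m\cdot\nabla+\frac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2)$. Local volatility models correspond to $Y=S$.

\subsection{Wealth process with delay}
A strategy is a progressively measurable pair $u=(q,\pi)$, where $\pi(t)\in\R^d$ lists the \emph{amounts} held in the stocks and $\int_0^T(q^2+|\sigma^\top\pi|^2)\dd t<\infty$ a.s. Given $h>0$, constants $\alpha,\beta,B,C\geq0$ and $A=r-B-C$, the wealth equation is
\begin{equation}\label{eq:wealth}
\dd X=[AX+BM_1+CM_2+a\eta]\dd t+(bq,\sigma^\top\pi)\cdot\dd W^\Q ,
\end{equation}
where $M_1(t)=\int_{-h}^0e^{\alpha s}X(t+s)\dd s$ and $M_2(t)=X(t-h)$. A deterministic continuous path is prescribed on $[-h,0]$. The insurer evaluates $X(T)+\beta M_1(T)$. For CEV prices this is the model of \cite{KGH}, where it is solved under the identities
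\begin{equation}\label{eq:A2}
C=\beta e^{-\alpha h},\qquad Be^{-\alpha h}=(\alpha+A+\beta)C .
\end{equation}
We do not assume \eqref{eq:A2}. Let $\chi$ be the fundamental solution, so that $\chi=0$ on $(-\infty,0)$, $\chi(0)=1$, and
\[
\chi'(t)=A\chi(t)+B\int_{-h}^0e^{\alpha s}\chi(t+s)\dd s+C\chi(t-h)\quad\text{for a.e. }t>0 .
\]
Define
\[
k(t)=\chi(T-t)+\beta\int_{-h}^0e^{\alpha s}\chi(T-t+s)\dd s,\qquad t\in[0,T].
\]

\begin{lemma}\label{lem:delay}
The function $k$ is continuous and positive. For each strategy, \eqref{eq:wealth} has a unique solution, and
\[
X(T)+\beta M_1(T)=x_*+\int_0^Tk(t)\,(bq,\sigma^\top\pi)\cdot\dd W^\Q ,
\]
where the constant $x_*$ does not depend on the strategy. If \eqref{eq:A2} holds, then $k(t)=e^{(A+\beta)(T-t)}$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Problem formulation and verification theorem}
Let $\Gamma$ be a probability law with compact support in $(0,\infty)$ and mean $\bar\gamma$. The reward is the averaged certainty equivalent
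\[
J^u(t)=-\int\frac1\gamma\log\E_t\big[e^{-\gamma(X(T)+\beta M_1(T))}\big]\,\dd\Gamma(\gamma)\in[-\infty,\infty).
\]
Let $\nu$ be the law of $g=\gamma/\bar\gamma$. Denote its support by $\cG$, and put $g_-=\min\cG$ and $g_+=\max\cG$. For a family $f=(f^g)_{g\in\cG}$, write $\av f=\int f^g\nu(\dd g)$ and $\|f\|=\av{|f|^2}^{1/2}$. In particular $\av g=1$. The \emph{exposure} and the \emph{gains} of a strategy are
\[
H=\bar\gamma k\,(bq,\sigma^\top\pi),\qquad G(t)=\int_0^tH\cdot\dd W^\Q .
\]
The exposure determines the strategy, and $X(T)+\beta M_1(T)=x_*+G(T)/\bar\gamma$.

\begin{definition}\label{def:adm}
A strategy is admissible if $q>0$ a.e., $G$ is a $\Q$-martingale, and $\E[e^{-g_+G(T)}]<\infty$.
\end{definition}

The martingale requirement is a usual way to exclude doubling strategies under exponential utility \cite{Delbaen}. Admissible strategies need not be bounded, continuous or Markovian. Strategies that agree $\dd t\otimes\dd\mathbb P$-a.e.\ are identified.

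\begin{definition}\label{def:eq}
Let $u$ be admissible with exposure $H$. A deviation is a bounded progressively measurable process $\Delta$ with values in $\R^{d+1}$ and $H_0+\Delta_0\geq0$. Let $u_{t,\varepsilon}$ have exposure $H+\Delta\mathbf 1_{[t,t+\varepsilon)}$. We call $u$ an equilibrium if, for every deviation and for almost every $t$,
\begin{equation}\label{eq:eq}
\liminf_{n\to\infty}\,n\big(J^u(t)-J^{u_{t,1/n}}(t)\big)\geq0\quad\text{a.s.}
\end{equation}
\end{definition}

This is an open-loop notion modelled on \cite{CLWX,HJZ}, except that a deviation may vary within the short interval. Remark \ref{rem:feedback} shows that the equilibria we construct also pass the feedback test of \cite{KGH}. Our uniqueness and nonexistence statements do not cover strategies whose retention vanishes on a set of positive measure.

For admissible $u$, put $L^g(t)=\log\E_t[e^{-gG(T)}]$. Martingale representation gives processes $K^g$, the \emph{kernels} of $u$, with
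\begin{equation}\label{eq:L}
\dd L^g=-K^g\cdot\dd W-\tfrac12|K^g|^2\dd t .
\end{equation}
We always take versions that are jointly measurable with the parameter $g$ \cite{SY}. The kernel $K^g$ is the price of risk at which an insurer of type $g$ would be content with $u$. It turns out that in equilibrium these prices average to the market price. This leads to the system
\begin{equation}\label{eq:BS}
\begin{gathered}
\dd U^g=(K^g-g\theta)\cdot\dd W+\tfrac12\big(|K^g|^2-g\|K\|^2\big)\dd t,\qquad U^g(T)=0,\qquad g\in\cG,\\
\av U=0,\qquad\av K=\theta .
\end{gathered}
\end{equation}

\begin{definition}\label{def:sol}
A solution of \eqref{eq:BS} is a jointly measurable family $(U^g,K^g)$ satisfying \eqref{eq:BS} and the following two conditions.
\begin{itemize}
\item[(i)] Each $\mathcal E(-\int K^g\cdot\dd W)$ is a martingale.
\item[(ii)] There are stopping times $\tau_j$, a.s.\ equal to $T$ for large $j$, such that $\E\int_0^{\tau_j}\|K\|^2\dd t<\infty$ and $U^g$ is bounded on $[0,\tau_j]$ uniformly in $g$.
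\end{itemize}
\end{definition}

For a solution, let $\Lambda(t)=\frac12\int_0^t(\|K\|^2-|\theta|^2)\dd s$. The integrand is the variance of the kernels across types, so $\Lambda$ is nondecreasing. Moreover,
\begin{equation}\label{eq:exp}
e^{-U^g-gD-g\Lambda}=e^{-U^g(0)}\,\mathcal E\Big(-\int K^g\cdot\dd W\Big).
\end{equation}

\begin{theorem}\label{thm:ver}
Let $u$ be admissible, with kernels $K^g$.
\begin{itemize}
\item[(a)] If $u$ is an equilibrium, then $\av K=\theta$ a.e. In this case $U^g=g\av L-L^g$ and $K^g$ form a solution of \eqref{eq:BS}, and $G(T)-D(T)-\Lambda(T)$ is constant.
\item[(b)] Suppose that $\av K=\theta$ and that $|K^g(t)|\leq\kappa(t,Y(t))$ for all $g$, where $\kappa$ is locally bounded on $(0,T]\times\cO$. Then $u$ is an equilibrium, and \eqref{eq:eq} holds at every $t\in(0,T)$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The next criterion asks for an estimate on one solution only.

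\begin{theorem}\label{thm:uni}
Suppose that \eqref{eq:BS} has a solution $(U,K)$ such that, for a progressively measurable process $\kappa$ and some $c>0$,
\begin{equation}\label{eq:E}
|K^g|\leq\kappa\quad\text{for all }g\in\cG,\qquad\sup_{t\leq T}\E\big[e^{c\kappa(t)^2}\big]<\infty .
\end{equation}
Then every solution agrees with $(U^g,K^g)$ for $\nu$-a.e.\ $g$, and there is at most one equilibrium.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{Equilibrium strategies under a general diffusion model}
Substituting $U^g(t)=v^g(t,Y(t))$ in \eqref{eq:BS} gives the parabolic system
\begin{equation}\label{eq:PDE}
\cL v^g=\tfrac12\big(|K^g|^2-g\|K\|^2\big),\qquad K^g=g\theta+\Sigma^\top\nabla v^g,\qquad v^g(T,\cdot)=0,\qquad\av v=0 .
\end{equation}
Let $\cW$ be the parabolic Sobolev space of functions with one time derivative and two space derivatives in $L^{\ell+3}$. Its elements have continuous spatial gradients. We write $\E_{t,y}$ for expectation when the factor starts from $y$ at time $t$.

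\begin{theorem}\label{thm:exist}
Assume {\rm(H)}, and let $\Gamma$ have compact support in $(0,\infty)$. Suppose that
\begin{equation}\label{eq:moment}
\E[Z(T)^p]<\infty\quad\text{for some }p>1\text{ with }p\geq g_+ .
\end{equation}
Then \eqref{eq:PDE} has a solution on $(0,T]\times\cO$ that is locally bounded in $\cW$, uniformly in $g$, and for which
\begin{equation}\label{eq:phi}
\phi(t,y)=\E^\Q_{t,y}\int_t^T\Big(\frac12\|K\|^2-|\theta|^2\Big)(s,Y(s))\,\dd s
\end{equation}
is finite and locally in $\cW$ there. For all $h>0$ and $\alpha,\beta,B,C\geq0$, the strategy
\begin{equation}\label{eq:strategy}
\hat q(t)=\frac{a\eta_2}{b^2\bar\gamma k(t)},\qquad
\hat\pi(t)=\frac{1}{\bar\gamma k(t)}\Big[(\sigma\sigma^\top)^{-1}(\mu-r\mathbf 1)+(\sigma^\top)^{-1}\widetilde\Sigma^\top\nabla\phi\Big](t,Y(t))
\end{equation}
is an equilibrium. If $\hat G$ denotes its gains, then for $t\in(0,T]$
\begin{equation}\label{eq:value}
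J^{\hat u}(t)=x_*+\frac1{\bar\gamma}\Big[\hat G(t)-\phi(t,Y(t))+\int\frac{v^g(t,Y(t))}{g}\,\nu(\dd g)\Big].
\end{equation}
\end{theorem}
\begin{proof}
See Appendix E, which uses the gradient estimate of Appendix D.
\end{proof}

The order of the moment cannot be lowered, whatever the market. The obstruction is a rare type with high risk aversion.

\begin{theorem}\label{thm:sharp}
Assume {\rm(H)}. Let $1<p'<p$ and suppose that $\E[Z(T)^{p'}]=\infty$. Let $\nu$ put mass $\varepsilon$ at $p$ and mass $1-\varepsilon$ at $(1-\varepsilon p)/(1-\varepsilon)$. For all sufficiently small $\varepsilon>0$, the system \eqref{eq:BS} has no solution, and no equilibrium exists.
\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

The two theorems together give the following threshold.

\begin{corollary}\label{cor:threshold}
Assume {\rm(H)} and let $p^*=\sup\{p\geq1:\E[Z(T)^p]<\infty\}$. Every law with compact support in $(0,\infty)$ and $g_+<p^*$ admits an equilibrium. For every $p>p^*$, some two-point law with $g_+=p$ admits none.
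\end{corollary}

The corollary does not assert that every law with $g_+>p^*$ fails to have an equilibrium.

\begin{remark}\label{rem:feedback}
The amounts \eqref{eq:strategy} do not depend on wealth, so a deviation on $[t,t+\varepsilon)$ does not alter the later feedback actions. Appendix B shows that \eqref{eq:eq} also holds, at every $t\in(0,T)$, when the insurer switches on that interval to a constant retention and constant portfolio proportions. These are the deviations used in \cite{KGH}. If $\E_{t,y}[(Z(T)/Z(t))^p]$ is locally bounded on $[0,T]\times\cO$, the same proofs include $t=0$ and every starting point. This is the case in Theorems \ref{thm:bounded} and \ref{thm:cev}(a).
\end{remark}

\subsection{Special case with a bounded market price of risk}
\begin{theorem}\label{thm:bounded}
Assume {\rm(H)} with $\cO=\R^\ell$. Suppose that $m$ and $\Sigma$ are globally Lipschitz, and that $\theta$, $\Sigma$ and $(\Sigma\Sigma^\top)^{-1}$ are bounded. Then, for every $T>0$ and every $\Gamma$ with compact support in $(0,\infty)$, the strategy \eqref{eq:strategy} is the unique equilibrium.
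\end{theorem}
\begin{proof}
See Appendix G.
\end{proof}

\section{Equilibrium strategies under the CEV model}
Let $d=1$ and $\dd S=\mu S\,\dd t+\sigma S^{\delta+1}\dd W_1$, where now $\mu>r>0$, $\sigma>0$ and $\delta>0$ are constants. With $Y=S^{-2\delta}$ and $\lambda=(\mu-r)/\sigma$,
\begin{equation}\label{eq:cir}
\dd Y=\big[\delta(2\delta+1)\sigma^2-2\delta\mu Y\big]\dd t-2\delta\sigma\sqrt Y\dd W_1,\qquad\theta(y)=\big(a\eta_2/b,\ \lambda\sqrt y\big).
\end{equation}
For $p\geq1$, set $T_p=\infty$ if $p\leq\mu^2/(\mu^2-r^2)$. Otherwise set
\begin{equation}\label{eq:Tp}
T_p=\frac1{\delta\omega_p}\operatorname{arccot}\frac{p(\mu-r)-\mu}{\omega_p},\qquad\omega_p=\sqrt{p(\mu^2-r^2)-\mu^2},
\end{equation}
where $\operatorname{arccot}x=\int_x^\infty(1+s^2)^{-1}\dd s$. Consider the following equation in the Banach space $C(\cG)$:
\begin{equation}\label{eq:ric}
\dot v_1^g=2\delta\mu v_1^g+\tfrac12\big((\varpi^g)^2-g\|\varpi\|^2\big),\qquad\varpi^g=g\lambda-2\delta\sigma v_1^g,\qquad v_1^g(T)=0 .
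\end{equation}

\begin{theorem}\label{thm:cev}
In the CEV model, let $h>0$ and $\alpha,\beta,B,C\geq0$ be arbitrary.
\begin{itemize}
\item[(a)] Let $\Gamma$ have compact support in $(0,\infty)$, and let $T<T_{g_+}$. Then \eqref{eq:ric} has a unique solution on $[0,T]$, and there is exactly one equilibrium:
\[
\hat q(t)=\frac{a\eta_2}{b^2\bar\gamma k(t)},\qquad
\hat\pi(t)=\Big(\frac{\mu-r}{\sigma^2}-2\delta\phi_1(t)\Big)\frac{S(t)^{-2\delta}}{\bar\gamma k(t)},
\]
where $\phi_1(t)=\int_t^Te^{-2\delta r(s-t)}\big(\frac12\|\varpi(s)\|^2-\lambda^2\big)\dd s$. In particular, this holds on every horizon when $g_+\leq\mu^2/(\mu^2-r^2)$.
\item[(b)] If $T>T_p$, then some two-point law with $g_+=p$ admits no equilibrium, and for that law \eqref{eq:ric} has no solution on $[0,T]$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix G.
\end{proof}

\begin{remark}\label{rem:compare}
Part (a) covers all parameters allowed in \cite[Theorem 4.1]{KGH}. Read the constant $\kappa$ in that theorem as the mean-reversion rate $2\mu\delta$ from its proof. At time $T$, and for the largest type, its smallness inequality becomes
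\[
(64g_+^2-16g_+)(\mu-r)^2\leq\mu^2 .
\]
Since $g_+\geq1$, this gives $\sqrt{48}\,g_+(\mu-r)\leq\mu$. Hence $g_+\leq\mu/(2(\mu-r))\leq\mu^2/(\mu^2-r^2)$, and $T_{g_+}=\infty$.

For finitely many types, direct differentiation shows that $g\phi_1-v_1^g$ solves the Riccati system for the functions $\widehat g_6^{\gamma}$ of \cite{KGH}. Its average is $\phi_1$. Under \eqref{eq:A2}, our formula therefore reduces to theirs. Part (b) shows that their Riccati system can explode in finite time when the parameters are unrestricted.
\end{remark}

\section{Numerical illustrations}
The experiments in \cite{KGH} use $\mu=0.2$, $r=0.1$, $T=2$ and two laws, with $g_+=9/7$ and $g_+=45/29$. At these values of $\mu$ and $r$, the smallness inequality in Remark \ref{rem:compare} fails for every law. Table \ref{tab} evaluates \eqref{eq:Tp}. Theorem \ref{thm:cev} covers the first law for all $\delta>0$, and the second for $0<\delta\leq12$. By contrast, when $\delta=1$ some two-point law with $g_+=10$ has no equilibrium.

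\begin{table}[ht]
\centering
\caption{Critical horizons for $\mu=0.2$ and $r=0.1$, to three significant figures.}\label{tab}
\smallskip
\begin{tabular}{ccccccc}
\hline
$p$&$[1,4/3]$&$45/29$&$2$&$3$&$5$&$10$\\\hline
$\delta T_p$&$\infty$&$25.7$&$11.1$&$5.14$&$2.52$&$1.11$\\\hline
\end{tabular}
\end{table}

The delay has no effect on these thresholds; it only rescales the positions through $k$. For instance, $B=\beta=0<C$ violates \eqref{eq:A2}, and gives $k(t)=e^{A(T-t)}\big[1+Ce^{-Ah}(T-t-h)^+\big]$ for $T-t\leq2h$.

\section{Conclusions}
For exponential utility in a complete diffusion market satisfying (H), one number decides whether equilibria are guaranteed to exist: the critical moment $p^*$ of the state price density. Every compactly supported law with $\gamma_{\max}/\E[\gamma]<p^*$ admits an equilibrium, and every ratio above $p^*$ is attained by a law that admits none. No relation among the delay parameters is needed. Uniqueness was proved under \eqref{eq:E}, which holds in the settings of Theorems \ref{thm:bounded} and \ref{thm:cev}(a). We do not know whether \eqref{eq:moment} alone implies uniqueness. Extensions to incomplete markets and to power utility also remain to be studied.

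\section*{Appendices}
\appendix

\section{Proof of Lemma \ref{lem:delay}}
For $t\geq0$,
\[
\chi(t)=e^{At}+\int_0^te^{A(t-s)}\Big[B\int_{-h}^0e^{\alpha s'}\chi(s+s')\dd s'+C\chi(s-h)\Big]\dd s .
\]
Picard iteration gives a unique solution, continuous on $[0,\infty)$. Since $B,C\geq0$, it satisfies $\chi(t)\geq e^{At}$. Hence $k$ is continuous and positive.

Put $I(t)=\int_0^t(bq,\sigma^\top\pi)\cdot\dd W^\Q$. Path by path, \eqref{eq:wealth} is a linear Volterra equation with continuous forcing $I$, so it has a unique continuous solution. Let $X^0$ be the solution for $I=0$. Write $\chi(t-s)=1+\int_s^t\chi'(s'-s)\dd s'$ and apply the stochastic Fubini theorem. This shows that $X^0(t)+\int_0^t\chi(t-s)\dd I(s)$ solves \eqref{eq:wealth}. The upper limit may be replaced by $T$, because $\chi$ vanishes on the negative axis. A second application of Fubini's theorem gives the representation, with $x_*=X^0(T)+\beta\int_{-h}^0e^{\alpha s}X^0(T+s)\dd s$.

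Finally, let $\chi_1(t)=\int_{-h}^0e^{\alpha s}\chi(t+s)\dd s$. Then $\chi_1(0)=0$ and $\chi_1'=\chi-\alpha\chi_1-e^{-\alpha h}\chi(\cdot-h)$. Under \eqref{eq:A2} we obtain $(\chi+\beta\chi_1)'=(A+\beta)(\chi+\beta\chi_1)$, which proves the last claim. \qed

\section{Proof of Theorem \ref{thm:ver}}
Step 1: preliminaries. By Jensen's inequality, $L^g/g$ is nondecreasing in $g$. For $j$ large, let $\tau_j$ be the first time that $|L^{g_-}|+|L^{g_+}|$ reaches $j$, capped at $T$. By continuity, $\tau_j=T$ eventually. On $[0,\tau_j]$ the processes $L^g$ are bounded uniformly in $g$, so \eqref{eq:L} gives
\[
\sup_g\E\int_0^{\tau_j}|K^g|^2\dd t<\infty .
\]
The stochastic Fubini theorem now yields
\begin{equation}\label{eq:Lbar}
\dd\av L=-\av K\cdot\dd W-\tfrac12\|K\|^2\dd t .
\end{equation}

Fix $t$ and a deviation $\Delta$. For $s\geq t$, define
\[
\Xi^g(s)=\exp\Big(L^g(s)-L^g(t)-g\int_t^s\Delta\cdot\dd W^\Q\Big),\qquad f^g=\Delta\cdot(\theta-K^g)-\tfrac12g|\Delta|^2 .
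\]
The tower property and It\^o's formula give
\begin{gather}
\bar\gamma\big(J^{u_{t,\varepsilon}}(t)-J^u(t)\big)=-\int\frac1g\log\E_t[\Xi^g(t+\varepsilon)]\,\nu(\dd g),\label{eq:diff}\\
\dd\Xi^g=-\Xi^g\big[(K^g+g\Delta)\cdot\dd W+gf^g\dd s\big].\label{eq:Xi}
\end{gather}

Step 2: proof of (a). Choose
\[
\Delta=\varphi\,(\theta-\av K),\qquad\varphi=\frac{\min(1,H_0)}{(1+|\theta|+\|K\|)^2}\mathbf 1_{[0,\tau_j]},
\]
with $\Delta=0$ on the null set where $\|K\|=\infty$. Then $|\Delta|(1+|\theta|+\|K\|)\leq\min(1,H_0)$. So $\Delta$ is a deviation, $\|f\|$ is bounded, and
\[
\av f=\varphi(1-\varphi/2)\,|\theta-\av K|^2 .
\]

Work on $\{t<\tau_j\}$. Since $\Delta=0$ after $\tau_j$, optional sampling allows us to stop $\Xi^g$ at $\tau_j$ in \eqref{eq:diff}. Up to that time $L^g$, $\Delta$ and $\Delta\cdot\theta$ are bounded. Hence the supremum of the stopped $\Xi^g$ has moments of all orders, uniformly in $g$. Together with Step 1, this shows that the drift in \eqref{eq:Xi} is integrable and that the stochastic integral is a martingale. From $-\log x\geq1-x$ we obtain
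\[
\bar\gamma\big(J^{u_{t,\varepsilon}}(t)-J^u(t)\big)\geq\E_t\int_t^{t+\varepsilon}\av{\Xi f}\,\dd s .
\]
We have $|\av{(\Xi-1)f}|\leq N\|\Xi-1\|$. By path continuity and conditional dominated convergence, replacing $\Xi$ by $1$ causes an error $o(\varepsilon)$ along $\varepsilon=1/n$. By Lebesgue's differentiation theorem and Fubini's theorem, for a.e.\ $t$ we have $n\int_t^{t+1/n}\av f\dd s\to\av f(t)$ a.s. These averages are bounded, so their conditional expectations have the same limit.

Thus \eqref{eq:eq} forces $\av f\leq0$ a.e.\ on $[0,\tau_j)$. Since $\varphi>0$ there, $\av K=\theta$ on that interval. Now let $j\to\infty$.

The equations \eqref{eq:BS} follow from \eqref{eq:L}, \eqref{eq:Lbar} and $L^g(T)=-gG(T)$. The conditions of Definition \ref{def:sol} follow from the definition of $L^g$ and Step 1. Integrating \eqref{eq:Lbar} gives $G(T)=-\av{L(0)}+D(T)+\Lambda(T)$.

Step 3: proof of (b). Fix $t\in(0,T)$ and condition on $\mathcal F_t$. Constants may now depend on the past, but not on $g$ or $\varepsilon$. Let $\tau$ be the first exit time after $t$ from a ball centred at $Y(t)$ whose closure lies in $\cO$. Put $\tau_\varepsilon=\tau\wedge(t+\varepsilon)$. Before $\tau$, the processes $K^g,\theta,\Delta$ and the coefficients of $Y$ are bounded. Standard moment estimates give
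\[
\mathbb P(\tau<t+\varepsilon\mid\mathcal F_t)\leq N\varepsilon^4,\qquad
\E_t\sup_{t\leq s\leq\tau_\varepsilon}|\Xi^g(s)-1|^2\leq N\varepsilon .
\]
Since $\Xi^g\geq0$, equation \eqref{eq:Xi} and the Cauchy--Schwarz inequality imply
\[
\E_t[\Xi^g(t+\varepsilon)]\geq\E_t[\Xi^g(\tau_\varepsilon)]-\E_t\big[\Xi^g(\tau_\varepsilon)\mathbf 1_{\{\tau<t+\varepsilon\}}\big]
\geq1-g\,\E_t\int_t^{\tau_\varepsilon}f^g\dd s-N\varepsilon^{3/2}.
\]
The integral is $O(\varepsilon)$ uniformly in $g$, and $\av f=-\frac12|\Delta|^2\leq0$. For small $\varepsilon$, \eqref{eq:diff} therefore gives $J^{u_{t,\varepsilon}}(t)-J^u(t)\leq N\varepsilon^{3/2}$. This proves (b). \qed

\medskip
Step 3 uses the boundedness of $\Delta$ only before $\tau$. For the deviations in Remark \ref{rem:feedback}, also stop when the perturbed wealth has moved by one unit from $X(t)$. The exposure of \eqref{eq:strategy} is a locally bounded function of $(t,Y(t))$. Hence $\Delta$ and the coefficients of \eqref{eq:wealth} are bounded before the new stopping time, and the same estimates hold.

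\section{Proof of Theorem \ref{thm:uni}}
Let $(\widetilde U,\widetilde K)$ be another solution, with associated process $\widetilde\Lambda$. Put
\[
z^g=\widetilde K^g-K^g,\qquad w^g=e^{U^g-\widetilde U^g},\qquad\Psi=\|w\|^2-1 .
\]
We have $\av z=0$ and $\av{\log w}=0$. Jensen's inequality gives $\|w\|\geq\av w\geq1$, and therefore
\begin{equation}\label{eq:Psi}
\|w-1\|^2\leq\Psi .
\end{equation}

Step 1: a differential inequality. Let $\iota^g=g\av{K\cdot z}-K^g\cdot z^g$, so that $\av\iota=0$. Subtracting the two systems gives
\[
\dd(\widetilde U^g-U^g)=z^g\cdot\dd W+\big(\tfrac12|z^g|^2-\tfrac12g\|z\|^2-\iota^g\big)\dd t .
\]
Apply It\^o's formula to $(w^g)^2$ and integrate in $g$, as Definition \ref{def:sol}(ii) permits. The drift of $\Psi$ is
\begin{equation}\label{eq:drift}
\|wz\|^2+\av{gw^2}\|z\|^2+2\av{(w^2-1)\iota}.
\end{equation}
Since $|\iota^g|\leq\kappa(g_+\|z\|+|z^g|)$, inequality \eqref{eq:Psi} implies
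\[
|\av{(w^2-1)\iota}|\leq\|w-1\|\,\|(w+1)\iota\|\leq\kappa\sqrt\Psi\,\big(\|wz\|+(2g_++1)\|w\|\,\|z\|\big).
\]
Also $\av{gw^2}\geq g_-\|w\|^2$. By Young's inequality, \eqref{eq:drift} is at least $-N_1\kappa^2\Psi$, where $N_1=1+(2g_++1)^2/g_-$. Consequently, for each $t_0$, the process $\Psi(t)\exp(N_1\int_{t_0}^t\kappa^2\dd s)$ is a nonnegative local submartingale on $[t_0,T]$.

Step 2: uniform integrability. Put $N_2=N_1+1+g_+$. Let $0<t_1-t_0\leq c/N_2$ and $I=\int_{t_0}^{t_1}\kappa^2\dd s$. By \eqref{eq:E} and Jensen's inequality, $\E[e^{N_2I}]<\infty$.

Suppose that $\Psi(t_1)=0$. Then $\widetilde U^g(t_1)=U^g(t_1)$ for $\nu$-a.e.\ $g$. The process \eqref{eq:exp} for the second solution is a martingale, and $\widetilde\Lambda$ is nondecreasing. Hence, for such $g$ and $t\in[t_0,t_1]$,
\begin{align*}
w^g(t)&\leq\E_t\exp\big(U^g(t)-U^g(t_1)-g(D(t_1)-D(t))\big)\\
&=\E_t\exp\Big(-\int_t^{t_1}K^g\cdot\dd W-\frac12\int_t^{t_1}|K^g|^2\dd s+g(\Lambda(t_1)-\Lambda(t))\Big).
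\end{align*}
The right side involves only the first solution. The process $\mathcal E(-2\int K^g\cdot\dd W)$ is a supermartingale, and $2\,\dd\Lambda\leq\kappa^2\dd t$. The Cauchy--Schwarz inequality thus gives $w^g(t)^2\leq\E_t[e^{(1+g_+)I}]$.

On $[t_0,t_1]$, the local submartingale of Step 1 is therefore dominated by the uniformly integrable martingale $\E_t[e^{N_2I}]$. It is a nonnegative submartingale with terminal value zero, so $\Psi=0$ on $[t_0,t_1]$.

Step 3: conclusion. Since $\Psi(T)=0$, finitely many applications of Step 2 give $\Psi=0$ on $[0,T]$. By \eqref{eq:Psi}, $\widetilde U^g=U^g$, and hence $\widetilde K^g=K^g$, for $\nu$-a.e.\ $g$. In particular $\widetilde\Lambda=\Lambda$.

By Theorem \ref{thm:ver}(a), the terminal gains of any two equilibria now differ by a constant. Both gains processes are $\Q$-martingales starting at zero. They therefore coincide, and so do their exposures. \qed

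\section{An interior gradient estimate}
For $z=(t,y)$, write
\[
Q_s(z)=[t,t+s^2)\times B_s(y),\qquad Q_s'(z)=(t+s^2/2,\,t+3s^2/4)\times B_{s/2}(y).
\]
Boundary data are prescribed on the lateral boundary and at the final time. We use two groups of standard facts. They apply on bounded smooth cylinders where $\Sigma\Sigma^\top$ is Lipschitz and uniformly positive definite and the other coefficients are bounded. For $s\leq1$, the constants in \eqref{eq:lin} and \eqref{eq:WH} depend only on these bounds and the dimension.

\begin{itemize}
\item[(P1)] For bounded $f$, the problem $\cL w=f$ with zero boundary data has a unique solution in $\cW$, with norm at most $N\sup|f|$. For any $w\in\cW$, its norm on a smaller cylinder away from that boundary is at most $N(\sup|w|+\sup|\cL w|)$. Both statements allow bounded lower-order terms. The space $\cW$ embeds compactly in $C^{0,1}$, the space of continuous functions with continuous spatial gradient. See \cite[Chapter IV, \S\S9--10, and Lemma II.3.3]{LSU}. By scaling,
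\begin{equation}\label{eq:lin}
s|\nabla w(z)|\leq N\Big(\operatorname*{osc}_{Q_s(z)}w+s^2\sup_{Q_s(z)}|\cL w|\Big).
\end{equation}
It\^o's formula holds for functions in $\cW$ \cite[\S2.10]{Krylov}. It gives the maximum principle and the Feynman--Kac formula in this class.

\item[(P2)] The operator $\cL$ can be written in divergence form with bounded drift, so the Harnack inequalities of \cite{Trudinger} apply; see also \cite[Chapter VI]{Lieberman}. For a nonnegative solution, with bounded lower-order terms allowed, $\sup_{Q_s'}w\leq N\inf_{Q_{s/2}}w$. If $w\geq0$ and $\cL w\leq0$ on $Q_s$, then the average of $w$ over $Q_s'$ is at most $N\inf_{Q_{s/2}}w$.
\end{itemize}

For bounded $f\geq0$, let $P_sf\geq0$ solve $\cL(P_sf)=-f$ on $Q_s$ with zero boundary data. Note that $P_s1\leq s^2$. If $w\geq0$ and $\cL w\leq f$ on $Q_s$, then (P2) applied to $w+P_sf$ gives
\begin{equation}\label{eq:WH}
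\frac1{|Q_s'|}\int_{Q_s'}w\leq N\Big(\inf_{Q_{s/2}}w+\sup_{Q_s}P_sf\Big).
\end{equation}

\begin{lemma}\label{lem:grad}
Let $\psi$ be continuous with $0\leq\psi(x)\leq\frac12|x|^2$, and let $\theta$ be a measurable function of $(t,y)$. Let $g\mapsto v^g$ be continuous from $\cG$ to $\cW(Q_R(z_0))$, with
\[
\cL v^g=\psi(K^g)-g\av{\psi(K)},\qquad K^g=g\theta+\Sigma^\top\nabla v^g,\qquad\av v=0 .
\]
Suppose that $|v^g|$, $|\Sigma|$, $|(\Sigma\Sigma^\top)^{-1}|$, $R\operatorname{Lip}(\Sigma)$, $R|m|$ and $R|\theta|$ are at most $N_0$ on $Q_R(z_0)$. Then $\sup_g|\nabla v^g(z_0)|\leq N/R$, where $N$ depends only on $N_0,g_-,g_+,\ell$ and $d$.
\end{lemma}

\begin{proof}
The hypotheses are invariant under parabolic scaling, with $\psi$ replaced by $R^2\psi(\cdot/R)$. So assume $R=1$. In Steps 1 and 2, fix $Q_\rho(z)\subset Q_1(z_0)$ and write $Q_s=Q_s(z)$ for $s\leq\rho$.

Step 1: the average over types. Define
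\[
i^g(s)=\inf_{Q_s}v^g,\qquad\omega(s)=-\av{i(s)},\qquad w^g=1-e^{-2(v^g-i^g(s))}.
\]
Since $\av v=0$, we have $\av{v-i(s)}=\omega(s)$ at every point of $Q_s$. On $Q_s$ we also have
\[
c(v^g-i^g(s))\leq w^g\leq2(v^g-i^g(s)),\qquad c\leq1-w^g\leq1 .
\]
The bound $2\psi(K^g)\leq2g^2|\theta|^2+2|\Sigma^\top\nabla v^g|^2$ gives
\begin{equation}\label{eq:super}
\cL w^g=2(1-w^g)\big(\cL v^g-|\Sigma^\top\nabla v^g|^2\big)\leq N-c\av{\psi(K)} .
\end{equation}
By \eqref{eq:WH} with constant $f$,
\begin{equation}\label{eq:lower}
\frac1{|Q_s'|}\int_{Q_s'}\big(v^g-i^g(s)\big)\leq N\big(i^g(s/2)-i^g(s)+s^2\big).
\end{equation}
Integrating in $g$ yields $\omega(s)\leq N(\omega(s)-\omega(s/2)+s^2)$. Thus $\omega(s/2)\leq(1-1/N)\omega(s)+s^2$. The function $\omega$ is nondecreasing and bounded by $N_0$. Iteration gives $\omega(s)\leq N(s/\rho)^\vartheta$ for some $\vartheta\in(0,1)$.

Step 2: each individual type. By \eqref{eq:super} and the maximum principle, $cP_s\av{\psi(K)}\leq w^g+Ns^2$ on $Q_s$. The left side does not depend on $g$. Integrating in $g$, we find
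\[
\sup_{Q_s}P_s\av{\psi(K)}\leq N(\omega(s)+s^2).
\]
The function $\sup_{Q_s}v^g-v^g$ is nonnegative on $Q_s$, and its image under $\cL$ is at most $g_+\av{\psi(K)}$. Apply \eqref{eq:WH} to it and add \eqref{eq:lower}. With $o^g(s)=\operatorname{osc}_{Q_s}v^g$, the result is
\[
o^g(s)\leq N\big(o^g(s)-o^g(s/2)+\omega(s)+s^2\big).
\]
Iterating again, and decreasing $\vartheta$ if necessary, we obtain
\begin{equation}\label{eq:holder}
\sup_go^g(s)\leq N(s/\rho)^\vartheta .
\end{equation}

Step 3: the gradient. Write $z_0=(t_0,\bar y)$. For $z=(t,y)\in Q_1(z_0)$, let
\[
\rho(z)=\min\big\{1-|y-\bar y|,\ (t_0+1-t)^{1/2}\big\},\qquad\Theta=\sup_{z,g}\rho(z)|\nabla v^g(z)|<\infty .
\]
Then $Q_{\rho(z)}(z)\subset Q_1(z_0)$. We may assume that $\Theta\geq1$. Choose $z$ and $g$ with $\rho(z)|\nabla v^g(z)|\geq\Theta/2$. For $\epsilon\in(0,1/2]$, put $s=\epsilon\rho(z)/\Theta$.

On $Q_s(z)$ we have $\rho\geq\rho(z)/2$, so all the gradients are bounded there by $2\Theta/\rho(z)$. Hence $|\cL v^g|\leq N\Theta^2/\rho(z)^2$ on $Q_s(z)$. Now \eqref{eq:lin} and \eqref{eq:holder} give
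\[
\epsilon/2\leq s|\nabla v^g(z)|\leq N_1\big(\Theta^{-\vartheta}+\epsilon^2\big),
\]
with $N_1\geq1$ independent of $\epsilon$. The choice $\epsilon=1/(4N_1)$ yields $\Theta^\vartheta\leq16N_1^2$. Since $\rho(z_0)=1$, the lemma follows.
\end{proof}

\section{Proof of Theorem \ref{thm:exist}}
Choose bounded connected smooth domains $\cO_n\uparrow\cO$, with $y_0\in\cO_1$ and $\overline{\cO_n}\subset\cO_{n+1}$. When the factor starts at $(t,y)$, normalize $D(t)=0$ and $Z(t)=1$, and let $\tau_n$ be its exit time from $\cO_n$, capped at $T$. Put
\[
F(t,y)=\E_{t,y}[Z(T)^p]\in[1,\infty].
\]
To obtain estimates up to time $T$, we set $\theta=0$ for $t>T$ and extend each solution below by its constant terminal value. The extension is locally in $\cW$ and solves the extended equation.

Step 1: $F$ is locally bounded on $(0,T]\times\cO$. By (P1), the function $F_n(t,y)=\E_{t,y}[Z(\tau_n)^p]$ solves
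\[
\cL F_n-p\,\theta\cdot\Sigma^\top\nabla F_n+\tfrac12p(p-1)|\theta|^2F_n=0
\]
on $\cO_n$, with boundary value $1$. Conditional Jensen gives $F_n\leq F$, and Fatou's lemma gives $F\leq\liminf F_n$. On a compact subset of $(0,T]\times\cO$, a finite chain of Harnack inequalities gives $F_n\leq NF_n(0,y_0)$ for all large $n$. The constant does not depend on $n$, and $F(0,y_0)<\infty$ by \eqref{eq:moment}.

Step 2: truncated systems. Let $R_n=n+\sup_{\cO_n}|\theta|$. Set $\psi_n(x)=\frac12|x|^2$ for $|x|\leq R_n$, and $\psi_n(x)=R_n|x|-\frac12R_n^2$ otherwise. This function is convex and Lipschitz, with $0\leq\psi_n(x)\leq\frac12|x|^2$. On $[0,T)\times\cO_n$, with zero boundary data, consider
\begin{equation}\label{eq:trunc}
\cL v_n^g=\psi_n(K_n^g)-g\av{\psi_n(K_n)},\qquad K_n^g=g\theta+\Sigma^\top\nabla v_n^g .
\end{equation}

For $j>0$, the solution of $(\cL-j)w=f$ with zero data satisfies $j\sup|w|\leq\sup|f|$. Its $\cW$-norm is therefore at most $2N\sup|f|$, with $N$ independent of $j$. By the compact embedding in (P1) and interpolation, the norm of $f\mapsto w$ from $L^\infty$ to $C^{0,1}$ tends to zero as $j\to\infty$. The right side of \eqref{eq:trunc} is Lipschitz in the family of gradients for the supremum norm. For large $j$, the equation for $e^{-j(T-t)}v_n$ is thus a contraction in $C(\cG;C^{0,1})$. We obtain a solution $v_n\in C(\cG;\cW)$.

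Since $\av g=1$, we have $\cL\av{v_n}=0$. Hence $\av{v_n}=0$ and $\av{K_n}=\theta$. By convexity,
\[
\varrho_n:=\av{\psi_n(K_n)}-\tfrac12|\theta|^2\geq0 .
\]
Next, $\psi_n(gx)/g$ is nondecreasing in $g$. For $g<g'$, the function $w=v_n^g/g-v_n^{g'}/g'$ therefore satisfies $\cL w\leq R_n|\Sigma^\top\nabla w|$. The maximum principle gives $w\geq0$. Thus $g\mapsto v_n^g/g$ is nonincreasing.

Step 3: bounds independent of $n$. Start at $(t,y)\in[0,T)\times\cO_n$ and put $V^g(s)=v_n^g(s,Y(s))+gD(s)$. Up to $\tau_n$, all coefficients are bounded and
\begin{equation}\label{eq:V}
\dd V^g=K_n^g\cdot\dd W+\big(\psi_n(K_n^g)-g\varrho_n\big)\dd s .
\end{equation}
The drift of $e^{-V^g}$ is at least $g\varrho_ne^{-V^g}$. Since $g\leq p$,
\[
e^{-v_n^g(t,y)}+g\,\E_{t,y}\int_t^{\tau_n}\varrho_ne^{-V^g}\dd s\leq\E_{t,y}\big[e^{-gD(\tau_n)}\big]\leq F(t,y)^{g/p}.
\]
Jensen's inequality gives $\av{e^{-V}}\geq e^{-\av V}=Z$. It follows that
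\begin{equation}\label{eq:apriori}
v_n^g\geq-\frac gp\log F,\qquad\E^\Q_{t,y}\int_t^{\tau_n}\varrho_n\,\dd s\leq\frac{F(t,y)}{g_-}.
\end{equation}
From $x\log x\leq x^p/(p-1)$ we also get
\begin{equation}\label{eq:entropy}
-\E^\Q_{t,y}[D(\tau_n)]=\frac12\E^\Q_{t,y}\int_t^{\tau_n}|\theta|^2\dd s\leq\frac{F(t,y)}{p-1}.
\end{equation}
Convexity gives $\psi_n(x)-\theta\cdot x\geq-\frac12|\theta|^2$ on $\cO_n$. Taking $\Q$-expectations in \eqref{eq:V}, we conclude that
\begin{equation}\label{eq:upper}
v_n^g(t,y)\leq\E^\Q_{t,y}\Big[gD(\tau_n)+\int_t^{\tau_n}\big(\tfrac12|\theta|^2+g\varrho_n\big)\dd s\Big]\leq\Big(\frac1{p-1}+\frac{g_+}{g_-}\Big)F(t,y).
\end{equation}

Step 4: passage to the limit. By Steps 1 and 3, the functions $v_n^g$ are locally bounded for $t>0$, uniformly in $g$ and large $n$. Lemma \ref{lem:grad} gives the same for their gradients. By \eqref{eq:trunc} and (P1), they are locally bounded in $\cW$.

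Apply Helly's selection theorem to the monotone functions $g\mapsto v_n^g(t,y)/g$, for $(t,y)$ in a countable dense set. A diagonal subsequence converges at these points for every $g\in\cG$. By the compact embedding in (P1), along this one subsequence $v_n^g\to v^g$ locally in $C^{0,1}$ for every $g$.

On each compact set the truncation is eventually inactive. Dominated convergence in $g$ and weak compactness in $\cW$ show that $v$ solves \eqref{eq:PDE}, with $\av K=\theta$. Also $\varrho_n$ converges to the continuous function $\varrho=\frac12(\|K\|^2-|\theta|^2)\geq0$. By \eqref{eq:apriori}--\eqref{eq:upper} and Fatou's lemma,
\begin{equation}\label{eq:limit}
-\frac gp\log F\leq v^g\leq NF,\qquad\E^\Q_{t,y}\int_t^T(\varrho+|\theta|^2)\,\dd s\leq NF(t,y).
\end{equation}
The second estimate holds also at $(t,y)=(0,y_0)$.

Start the factor at any point of $(0,T)\times\cO$, and let $U^g(s)=v^g(s,Y(s))$. By It\^o's formula, $(U,K)$ satisfies \eqref{eq:BS}. The first bound in \eqref{eq:limit} and the Markov property give
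\begin{equation}\label{eq:dom}
e^{-U^g(s)-gD(s)-g\Lambda(s)}\leq\big(F(s,Y(s))Z(s)^p\big)^{g/p}\leq1+\E_s[Z(T)^p].
\end{equation}
So the local martingale \eqref{eq:exp} is a martingale. With the exit times $\tau_n$, the family $(U,K)$ is a solution in the sense of Definition \ref{def:sol}, from that starting point.

Step 5: the strategy. By \eqref{eq:limit}, the function \eqref{eq:phi} satisfies $|\phi|\leq NF$. If its integral is stopped at $\tau_n$, one obtains for $t>0$ the solution on $\cO_n$, with zero boundary data, of
\[
\cL w-\theta\cdot\Sigma^\top\nabla w=\tfrac12|\theta|^2-\varrho .
\]
These solutions are bounded in absolute value by $NF$ and converge pointwise to $\phi$. By (P1), $\phi$ is locally in $\cW$ and solves the same equation.

Now start at $(0,y_0)$. Put $\Lambda(t)=\int_0^t\varrho(s,Y(s))\dd s$ and $\zeta=D(T)+\Lambda(T)$. Since $D=\int\theta\cdot\dd W^\Q-\frac12\int|\theta|^2\dd s$, the estimate \eqref{eq:limit} shows that $\zeta\in L^1(\Q)$. The process
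\[
\hat G(t):=\E^\Q_t[\zeta]-\E^\Q[\zeta]=D(t)+\Lambda(t)+\phi(t,Y(t))-\E^\Q[\zeta]
\]
is a $\Q$-martingale starting at zero, and hence a stochastic integral with respect to $W^\Q$. For $t>0$, It\^o's formula identifies the integrand as $\hat H=\theta+\Sigma^\top\nabla\phi$. This is the exposure of \eqref{eq:strategy}. We have $\hat q>0$, and $e^{-g_+\zeta}\leq Z(T)^{g_+}$ is integrable. Thus $\hat u$ is admissible.

By \eqref{eq:dom}, for $t>0$,
\[
\log\E_t[e^{-g\zeta}]=-v^g(t,Y(t))-gD(t)-g\Lambda(t).
\]
This proves \eqref{eq:value}. It also shows that the kernels of $\hat u$ are $K^g(t,Y(t))$. They average to $\theta$ and are locally bounded uniformly in $g$. By Theorem \ref{thm:ver}(b), $\hat u$ is an equilibrium. \qed

\section{Proof of Theorem \ref{thm:sharp}}
Write $g_1=p$ and $g_2=(1-\varepsilon p)/(1-\varepsilon)$. Suppose that \eqref{eq:BS} has a solution. Put
\[
V=U^{g_1}-U^{g_2},\qquad z=K^{g_1}-K^{g_2}-(g_1-g_2)\theta .
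\]
The constraint $\av K=\theta$ gives $K^{g_1}=g_1\theta+(1-\varepsilon)z$ and $K^{g_2}=g_2\theta-\varepsilon z$. Define
\[
c_1=g_1g_2,\qquad c_2=g_2(1-\varepsilon)^2-g_1\varepsilon^2,\qquad c_3=\tfrac12c_1\big(1-c_1+c_2(g_1-g_2)\big).
\]
Using $\av g=1$, we compute
\begin{align*}
\dd V&=z\cdot\dd W+\tfrac12\big(g_2|K^{g_1}|^2-g_1|K^{g_2}|^2\big)\dd t\\
&=z\cdot\dd W+\tfrac12\big(c_1(g_1-g_2)|\theta|^2+2c_1\theta\cdot z+c_2|z|^2\big)\dd t .
\end{align*}
It follows that
\[
\exp\Big(-c_2V-c_1D+c_3\int_0^\cdot|\theta|^2\dd s\Big)=e^{-c_2V(0)}\,\mathcal E\Big(-\int(c_2z+c_1\theta)\cdot\dd W\Big).
\]
The right side is a supermartingale, and $V(T)=0$. With $I=\int_0^T|\theta|^2\dd s$, we obtain $\E[Z(T)^{c_1}e^{c_3I}]<\infty$.

On the other hand, $Z(T)^{1/2}e^{I/8}$ is the terminal value of $\mathcal E(-\frac12\int\theta\cdot\dd W)$, so its expectation is at most $1$. Take $s=1/(1+8|c_3|)$, so that $sc_3+(1-s)/8\geq0$. H\"older's inequality yields
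\[
\E\big[Z(T)^{sc_1+(1-s)/2}\big]\leq\E\big[Z(T)^{c_1}e^{c_3I}\big]^s\;\E\big[Z(T)^{1/2}e^{I/8}\big]^{1-s}<\infty .
\]
As $\varepsilon\to0$, we have $c_1\to p$, $c_2\to1$, $c_3\to0$ and $s\to1$. For all small $\varepsilon$, the exponent on the left therefore exceeds $p'$. This contradicts $\E[Z(T)^{p'}]=\infty$. Hence \eqref{eq:BS} has no solution, and by Theorem \ref{thm:ver}(a) there is no equilibrium. \qed

\section{Proofs of Theorems \ref{thm:bounded} and \ref{thm:cev}}
\begin{proof}[Proof of Theorem \ref{thm:bounded}]
For every $p>1$ we have $F\leq\exp(\frac12p(p-1)T\sup|\theta|^2)$. So Theorem \ref{thm:exist} applies, and the functions $v_n^g$ are uniformly bounded by \eqref{eq:apriori} and \eqref{eq:upper}. The drift $m$ has linear growth. For large $n$, Lemma \ref{lem:grad} therefore applies at $(t,y)$ with $R=1/(1+|y|)$ and with $N_0$ independent of $(t,y)$. In the limit, $|K^g(t,y)|\leq N(1+|y|)$.

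By Gronwall's inequality, $\sup_t|Y(t)|\leq N(1+\sup_t|\int_0^t\Sigma\,\dd W|)$. The last supremum has Gaussian tails because $\Sigma$ is bounded. Thus the solution associated with $\hat u$ by Theorem \ref{thm:ver}(a) satisfies \eqref{eq:E}. Theorem \ref{thm:uni} gives uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cev}]
Step 1: moments. The square-root process \eqref{eq:cir} satisfies Feller's condition, so it stays in $\cO=(0,\infty)$. Its marginals are scaled noncentral chi-square laws. Hence $\sup_{t\leq T}\E[e^{cY(t)}]<\infty$ for some $c>0$. By Jensen's inequality and Novikov's condition on short intervals,
\begin{equation}\label{eq:nov}
\mathcal E\Big(\int\xi\cdot\dd W\Big)\text{ is a martingale whenever }|\xi|^2\leq N(1+Y).
\end{equation}
In particular (H) holds.

Let $p>1$. Under the measure with density $\mathcal E(-p\int\theta\cdot\dd W)$, the factor is a square-root process with mean-reversion coefficient $2\delta(\mu-p(\mu-r))$. Up to a positive constant, $\E[Z(T)^p]$ is the expectation of $\exp(\frac12p(p-1)\lambda^2\int_0^TY\dd t)$ under that measure.

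We use the moment formula for square-root processes \cite{AP,KM}. It states that this expectation is finite exactly when the associated Riccati equation has a solution on $[0,T]$. In that case it is exponential-affine in $Y(0)$, with coefficients continuous in the horizon. If the coefficient of $Y(0)$ is written as $x/(2\delta\sigma^2)$, the equation is
\[
\dot x=\delta\Big[\big(x-\mu+p(\mu-r)\big)^2+p(\mu^2-r^2)-\mu^2\Big],\qquad x(0)=0 .
\]
At $x=0$ the bracket equals $p(p-1)(\mu-r)^2>0$. If $p\leq\mu^2/(\mu^2-r^2)$, then $\mu-p(\mu-r)>0$ and the bracket has a positive root, so the solution is global. Otherwise, separation of variables gives the lifetime \eqref{eq:Tp}. Thus $\E[Z(T)^p]<\infty$ if and only if $T<T_p$. In that case $F$ is locally bounded on $[0,T]\times\cO$.

Step 2: affine solutions. The right side of \eqref{eq:ric} is Lipschitz on bounded subsets of $C(\cG)$. So there is a unique maximal solution on an interval $(t_*,T]$, and its norm explodes at $t_*$ if $t_*$ is finite. Define $v_0^g$ by $v_0^g(T)=0$ and
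\[
\dot v_0^g=-\delta(2\delta+1)\sigma^2v_1^g+\tfrac12(a\eta_2/b)^2\big(g^2-g\av{g^2}\big).
\]
Averaging the two equations gives $\av{v_1}=\av{v_0}=0$. By substitution, $v_0^g(t)+v_1^g(t)y$ solves \eqref{eq:PDE}, with kernels $(ga\eta_2/b,\ \varpi^g(t)\sqrt y)$. By \eqref{eq:nov}, it defines a solution of \eqref{eq:BS} from any starting time $t\geq0$ with $t>t_*$. This solution satisfies \eqref{eq:E}.

Step 3: proof of (a). If $g_+>1$, take $p=g_+$. If $g_+=1$, take $p=\mu^2/(\mu^2-r^2)$. In both cases $T<T_p$, so Theorem \ref{thm:exist} provides a family $v$ and an equilibrium.

Let $t>\max(t_*,0)$ and $y>0$. Apply Theorem \ref{thm:uni} to the market started at $(t,y)$. By Step 4 of Appendix E, it gives
\[
v^g(t,y)=v_0^g(t)+v_1^g(t)y\quad\text{for }\nu\text{-a.e. }g .
\]
Taking $y=1$ and $y=2$ in \eqref{eq:limit}, we find $|v_1^g(t)|\leq N(F(t,1)+F(t,2))$. By continuity in $g$, this holds on all of $\cG$. The bound is uniform in $t$, so $t_*<0$.

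The affine solution thus satisfies \eqref{eq:E} on $[0,T]$, and the equilibrium is unique. Under $\Q$, the factor has drift $\delta(2\delta+1)\sigma^2-2\delta rY$. So \eqref{eq:phi} gives $\partial_y\phi=\phi_1$, and \eqref{eq:strategy} takes the stated form.

Step 4: proof of (b). The function \eqref{eq:Tp} is continuous where it is finite. Hence $T>T_{p'}$ for some $p'\in(1,p)$, and Theorem \ref{thm:sharp} applies by Step 1. For the resulting law, a solution of \eqref{eq:ric} on $[0,T]$ would give a solution of \eqref{eq:BS} by Step 2. Theorem \ref{thm:sharp} excludes this.
\end{proof}

\end{document}
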